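# SHARP COMPARISON OF THE MULTIGRID W-CYCLE WITH AND WITHOUT POSTSMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Galerkin multigrid methods for symmetric positive definite systems, with smoothers that are contractions in the energy norm. Notay suggested that symmetrized smoothing can double the speed of the W-cycle, as it does for the two-grid method. We determine how far this holds. Let $\mu$ be the largest convergence factor of the symmetric W-cycle over all levels, and $r$ the largest squared energy norm of the W-cycle without postsmoothing. We show that the closure of the set of possible pairs $(r,\mu)$ is the part of the unit square in which $r-r^2/4\le\mu\le r/(1-r)$. Hence uniform convergence in the energy norm passes from the symmetric cycle to the one-sided cycle under any fixed bound on $\mu$ below $3/4$, and in the other direction under any fixed bound on $r$ below $1/2$. Both thresholds are sharp, even with undamped Jacobi smoothing. Both disappear if the smoothers satisfy a uniform sector condition, as do sufficiently damped Jacobi and, on sparse matrices, Gauss–Seidel. Then $1-r$ and $1-\mu$ agree up to factors that depend neither on the prolongations nor on the number of levels.

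**Key words.** multigrid, W-cycle, symmetrization, sharp bounds, numerical range

**AMS subject classifications.** 65F10, 65N55

## 1. Introduction.

We compare two multigrid methods for a linear system with symmetric positive definite (SPD) matrix $A_L$. Both use the same *hierarchy*, by which we mean the following data for $\ell=1,\dots,L$:

- a prolongation $p_\ell$ of full column rank, and the Galerkin coarse grid matrix $A_{\ell-1}=p_\ell^TA_\ell p_\ell$;
- a smoother $R_\ell$ with $\|I-R_\ell A_\ell\|<1$, and a number $\nu_\ell\ge1$ of smoothing steps.

Norms, inner products, adjoints (written $^*$) and the ordering of self-adjoint operators always refer to the energy inner product. Let $S_\ell=(I-R_\ell A_\ell)^{\nu_\ell}$, so that $S_\ell^*=(I-R_\ell^TA_\ell)^{\nu_\ell}$. The iteration matrices of the symmetric W-cycle and of the W-cycle without postsmoothing (the *one-sided* cycle) are

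$$X_\ell=S_\ell^*\big(I-p_\ell(I-X_{\ell-1}^2)A_{\ell-1}^{-1}p_\ell^TA_\ell\big)S_\ell, \tag{1.1}$$

$$U_\ell=\big(I-p_\ell(I-U_{\ell-1}^2)A_{\ell-1}^{-1}p_\ell^TA_\ell\big)S_\ell, \tag{1.2}$$

with $X_0=U_0=0$. We measure their convergence by

$$\mu_\ell=\rho(X_\ell)=\|X_\ell\|,\qquad r_\ell=\|U_\ell\|^2,\qquad \mu=\max_\ell\mu_\ell,\qquad r=\max_\ell r_\ell ,$$

where $\rho$ is the spectral radius. A cycle *converges uniformly* on a family of hierarchies if the corresponding number, $\mu$ or $r$, stays bounded away from 1.

For the two-grid method and the V-cycle, the analogues of $\mu_\ell$ and $r_\ell$ are equal [8, 9]. In other words, one symmetric cycle is worth two one-sided cycles. For the W-cycle, suppose that the symmetric two-grid convergence factor is at most $\sigma<1/2$ on every level. Braess's analysis [3, pp. 226–228] then gives $r\le\sigma/(1-\sigma)$, and Notay [10, Thm. 3.1] proved $\mu\le\sigma/(1-\sigma)$.¹ From the agreement of these bounds, Notay suggested that symmetrization can double the speed of the W-cycle too [10, sects. 1 and 3].

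In this paper we compare the methods themselves. In sections 2 and 3, we show that

$$r-\frac{r^2}{4}\;\le\;\mu\;\le\;\frac{r}{1-r}, \tag{1.3}$$

and that every point of the unit square satisfying (1.3) is a limit of pairs $(r,\mu)$. The left inequality says that

$$\mu<\tfrac34\quad\Longrightarrow\quad r\le 2-2\sqrt{1-\mu}<1. \tag{1.4}$$

The right inequality follows from [10], and our contribution there is its sharpness. The examples also show that either cycle may converge uniformly while the other does not.

These examples are synthetic, and their smoothers move some error components a long way while hardly damping them. In section 4, we show that a uniform gap between the cycles can only be lost through the smoother. If all smoothers satisfy the sector condition (4.1) with constant $s$, then on every level

$$\frac{1-\mu_\ell}{127\,s}\;\le\;1-r_\ell\;\le\;192\,s^2\,(1-\mu_\ell). \tag{1.5}$$

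Nothing is assumed here about two-grid convergence or about the quality of the coarse spaces. The constants in (1.5) are not optimized. However, the constant 192 cannot be lowered below $4+2\sqrt2$. In particular, even for $s=1$, adding postsmoothing can slow the W-cycle down by a factor close to $2+\sqrt2$.

The best earlier comparison known to us comes from combining [3] and [10], and it gives nothing beyond the value $1/2$ (see section 2). Xu and Zhang [12, 13] sharpened the estimates of [10] with additional spectral information, but they treat the symmetric cycle. Theories based on smoothing and approximation properties, such as [7], bound each cycle in terms of those properties and do not bound one by the other. The practical advantages of dropping symmetry are discussed in [2, 6, 11].

The paper is arranged as follows. Section 2 proves (1.3), section 3 constructs the extremal hierarchies, and section 4 proves (1.5).

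¹ The assumption stated in [10] is $\rho(I-R_\ell A_\ell)<1$. For symmetric $R_\ell$ this is the same as ours. For nonsymmetric $R_\ell$, the proof in [10] uses $\|S_\ell\|<1$, through the positive definiteness of the matrix (2.2) there.

## 2. General smoothers.

Let $H_\ell$ be the space of vectors on level $\ell$, with the energy inner product. By the Galerkin condition $p_\ell$ is an isometry. We may therefore regard $H_{\ell-1}$ as a subspace of $H_\ell$, with orthogonal complement $F_\ell$. With respect to $H_\ell=F_\ell\oplus H_{\ell-1}$, the recursions (1.1), (1.2) read

$$X_\ell=S_\ell^*(I\oplus X_{\ell-1}^2)S_\ell,\qquad U_\ell=(I\oplus U_{\ell-1}^2)S_\ell . \tag{2.1}$$

Thus $X_\ell\ge0$ and $\mu,r<1$. The two-grid convergence factor is $\sigma_\ell=\|S_\ell^*(I\oplus0)S_\ell\|$, and (2.1) shows that

$$\sigma_\ell\le\min(\mu_\ell,\,r_\ell). \tag{2.2}$$

We compare the two cycles through an operator inequality that is preserved from one level to the next.

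**LEMMA 2.1.** *Consider a hierarchy with $\mu<3/4$. Let $\kappa=2-2\sqrt{1-\mu}$ and $\beta=(1-\kappa)/(1-\mu)$. Then, for $0\le\ell\le L$,*

$$U_\ell^*U_\ell\;\le\;(1-\beta)I+\beta X_\ell\;\le\;\kappa I. \tag{2.3}$$

*Proof.* We have $0\le\kappa<1$ and $\mu=\kappa-\kappa^2/4$. Hence

$$0<\beta\le1,\qquad 1-\beta+\beta\mu=\kappa,\qquad (1-\beta)(1-\kappa)=\beta\kappa^2/4 .$$

The second relation gives the right inequality in (2.3). The third gives, for real $t$,

$$(1-\beta+\beta t^2)-\kappa(1-\beta+\beta t)=\beta\,(t-\kappa/2)^2\ge0. \tag{2.4}$$

The left inequality in (2.3) is clear for $\ell=0$. If it holds on level $\ell-1$, then $\|U_{\ell-1}\|^2\le\kappa$, and (2.4) yields

$$(U_{\ell-1}^2)^*U_{\ell-1}^2\le\kappa\,U_{\ell-1}^*U_{\ell-1}\le\kappa\big((1-\beta)I+\beta X_{\ell-1}\big)\le(1-\beta)I+\beta X_{\ell-1}^2 .$$

Inserting this in (2.1), we obtain

$$U_\ell^*U_\ell\le(1-\beta)S_\ell^*S_\ell+\beta X_\ell\le(1-\beta)I+\beta X_\ell.\qquad\square$$

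**THEOREM 2.2.** *Every hierarchy, as defined in section 1, satisfies (1.3) and (1.4).*

*Proof.* Lemma 2.1 gives (1.4). Since $t-t^2/4$ increases from $0$ to $3/4$ on $[0,1]$, the left inequality in (1.3) follows when $\mu<3/4$ and is trivial otherwise.

The right inequality is trivial for $r\ge1/2$. For $r<1/2$ it follows from (2.2) and Notay's theorem, whose short proof in this setting we include. By (2.1),

$$X_\ell\le(1-\mu_{\ell-1}^2)\,S_\ell^*(I\oplus0)S_\ell+\mu_{\ell-1}^2I .$$

Hence $\mu_\ell\le r+(1-r)\mu_{\ell-1}^2$, and $\mu_\ell\le r/(1-r)$ by induction. $\square$

The proof of Lemma 2.1 is unchanged if, on each level, the formula for $U_\ell$ in (2.1) is multiplied on the left by an operator of norm at most 1. So (1.4) also holds for W-cycles with arbitrary nonexpansive postsmoothing, for instance with forward Gauss–Seidel both before and after the correction.

**Comparison with the bounds of Braess and Notay.** With (2.2), Braess's bound gives $r\le\mu/(1-\mu)$ for $\mu<1/2$. For $\mu=1/3$ this is $r\le0.5$, whereas (1.4) gives $r<0.368$. For $\mu=1/2$ it gives nothing, whereas (1.4) gives $r<0.586$. The gain arises because (2.3) keeps the whole operator $X_\ell$, not only the norm of its two-grid part.

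## 3. Extremal hierarchies.

We first allow arbitrary operators $S_\ell$ with $\|S_\ell\|\le1$, acting on nested Euclidean spaces $H_\ell$, and call the result a *weak hierarchy*. Its cycles are defined by (2.1). For $0<\theta<1$, the choice $A_\ell=I$, $R_\ell=I-\theta S_\ell$, $\nu_\ell=1$ in orthonormal coordinates turns it into a hierarchy, with $S_\ell$ replaced by $\theta S_\ell$. For fixed $L$, all norms and spectral radii tend to those of the weak hierarchy as $\theta\to1$.

Fix $0<\alpha_1\le\alpha_2<1$ and let $\varphi_i(t)=\alpha_i+(1-\alpha_i)t$. Then $\varphi_1\le\varphi_2$ on $[0,1]$. Define

$$\xi_0=t_0=0,\qquad \xi_\ell=\varphi_1(\xi_{\ell-1}^2),\qquad t_\ell=\varphi_1(t_{\ell-1})\,\varphi_2(t_{\ell-1}). \tag{3.1}$$

The next lemma gives three weak hierarchies with the same two-grid factors and the same symmetric W-cycle factors, but very different one-sided cycles.

**LEMMA 3.1.** *For every $L\ge1$ there are weak hierarchies of three types such that, for $1\le\ell\le L$,*

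$$\sigma_\ell=\alpha_2,\qquad \mu_\ell=\varphi_2(\xi_{\ell-1}^2),$$

*and in addition:*

- (I) *$r_\ell=\varphi_2(t_{\ell-1})$;*
- (II) *$\rho(U_\ell)^2=t_\ell$;*
- (III) *$r_\ell=\alpha_2$ and $U_\ell^2=0$.*

*In types (II) and (III), each $H_\ell$ has an orthonormal basis in which $S_\ell$ is a direct sum of blocks $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and a zero matrix.*

*Proof.* We write $uv^*$ for the map $x\mapsto\langle x,v\rangle u$. We build each type by induction on $L$, together with orthonormal vectors $e_1,e_2\in H_L$. We require that $X_Le_1=\xi_Le_1$, that $X_L$ vanishes on $\{e_1,e_2\}^\perp$, and, according to the type, that

$$\text{(I)}\ \ \|U_L^2e_1\|^2=t_L,\qquad \text{(II)}\ \ \langle U_L^2e_1,e_1\rangle=t_L,\qquad \text{(III)}\ \ U_L^2=0 .$$

For $L=0$, take $H_0=\mathbb R^3$ and any orthonormal $e_1,e_2$.

For $L\ge1$, let levels $0,\dots,L-1$ be the orthogonal direct sum of two copies of the preceding construction. In copy $i=1,2$, let $v_i$ be the old vector $e_1$, and let $w_i$ be a unit vector orthogonal to the old $e_1,e_2$. Let $F_L$ have the orthonormal basis $f_1,f_2$, and set

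$$c_i=\sqrt{\alpha_i}\,f_i+\sqrt{1-\alpha_i}\,v_i,\qquad Y=I\oplus X_{L-1}^2,\qquad Z=I\oplus U_{L-1}^2 .$$

For $i=1,2$, the span of $f_i$ and copy $i$ is invariant under $Y$ and $Z$, and these two subspaces are orthogonal. Moreover $\langle Yc_i,c_i\rangle=\varphi_i(\xi_{L-1}^2)$.

*Type (I).* Here $\|Zc_i\|^2=\varphi_i(t_{L-1})>0$. Take

$$e_1=c_2,\qquad e_2=Zc_1/\|Zc_1\|,\qquad S_L=c_1e_1^*+c_2e_2^*.$$

Then $U_L=(Zc_1)e_1^*+(Zc_2)e_2^*$ with $Zc_1\perp Zc_2$, so $r_L=\varphi_2(t_{L-1})$. Also $U_L^2e_1=\|Zc_1\|\,Zc_2$, whose squared norm is $t_L$.

*Type (II).* Here $\langle Zc_i,c_i\rangle=\varphi_i(t_{L-1})>0$. Take

$$e_1=c_2,\qquad e_2=c_1,\qquad S_L=c_1e_1^*+c_2e_2^*.$$

The range of $U_L$ is spanned by $Zc_1$ and $Zc_2$, and

$$U_Le_1=Zc_1,\qquad U_LZc_1=\varphi_1(t_{L-1})Zc_2,\qquad U_LZc_2=\varphi_2(t_{L-1})Zc_1 .$$

Hence $\langle U_L^2e_1,e_1\rangle=t_L$, and the nonzero eigenvalues of $U_L$ are $\pm\sqrt{t_L}$.

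*Type (III).* Here $Z=I\oplus0$. Take

$$e_i=w_i,\qquad S_L=\sum_{i=1}^2(c_ie_i^*+e_ic_i^*).$$

The vectors $c_1,c_2,e_1,e_2$ are orthonormal, and $Ye_i=Ze_i=0$. Thus $U_L=\sum_i\sqrt{\alpha_i}\,f_ie_i^*$, so $r_L=\alpha_2$ and $U_L^2=0$.

In all three cases $\|S_L\|=1$, and

$$X_L=S_L^*YS_L=\sum_i\varphi_i(\xi_{L-1}^2)\,e_ie_i^*,\qquad S_L^*(I\oplus0)S_L=\sum_i\alpha_i\,e_ie_i^*.$$

In types (II) and (III), $S_L$ has the stated block form. The assertions for lower levels are preserved by direct sums, so the induction is complete. $\square$

Types (II) and (III) can be realized with a standard smoother. Use the bases of Lemma 3.1, let $\iota_\ell$ be the matrix of the inclusion $H_{\ell-1}\subset H_\ell$, and put

$$A_0=I,\qquad A_\ell=I-\theta S_\ell,\qquad p_\ell=A_\ell^{-1/2}\iota_\ell A_{\ell-1}^{1/2},\qquad R_\ell=I,\qquad\nu_\ell=1. \tag{3.2}$$

The isometries $u\mapsto A_\ell^{1/2}u$ identify this Galerkin hierarchy with the one that has smoothing operators $\theta S_\ell$. Each $A_\ell$ is a strictly diagonally dominant M-matrix with unit diagonal, so $R_\ell$ is the undamped Jacobi smoother.

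The dimensions are unimportant. Any lower bound on the coarsening ratio can be met by adding to $F_\ell$ orthogonal directions on which $S_\ell,\dots,S_L$ vanish. The coarsest grid can be made small by inserting, below level 0, further levels with zero smoothing operators. Neither change affects $r$ or $\mu$.

**THEOREM 3.2.** *The closure of the set of pairs $(r,\mu)$, taken over all hierarchies with any number of levels, is*

$$\big\{(r,\mu)\in[0,1]^2:\ r-r^2/4\le\mu,\ \ (1-r)\mu\le r\big\}.$$

*Proof.* One inclusion is Theorem 2.2. For the other, it suffices to use weak hierarchies and to consider first coordinates $a\in(0,1)$.

The recursions (3.1) iterate increasing maps of $[0,1]$ into itself. So $\xi_\ell$ and $t_\ell$ increase to the least fixed points of these maps, which are respectively

$$\min\Big(1,\frac{\alpha_1}{1-\alpha_1}\Big)\qquad\text{and}\qquad\min\Big(1,\frac{\alpha_1\alpha_2}{(1-\alpha_1)(1-\alpha_2)}\Big).$$

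Take $\alpha_1=\xi/(1+\xi)$ with $0<\xi\le1$, so that $\xi_\ell\to\xi$.

First let $a/2\le\xi\le a$ and $\alpha_2=a/(1+\xi)$. Then $\alpha_1\le\alpha_2$ and $\alpha_1+\alpha_2<1$, whence $t_\ell\to\xi\alpha_2/(1-\alpha_2)$. For type (I), as $L\to\infty$,

$$r\to\alpha_2(1+\xi)=a,\qquad \mu\to\varphi_2(\xi^2)=a-\xi(a-\xi).$$

The second limit takes every value in $[a-a^2/4,\,a]$.

Next let $0<\xi\le\min(1,a/(1-a))$ and $\alpha_2=a$, so that again $\alpha_1\le\alpha_2$. For type (III), $r=a$ and $\mu\to a+(1-a)\xi^2$. This limit takes every value in $(a,\,\min(1,a/(1-a))]$. $\square$

The choice $\xi=a$ in type (I) gives $\alpha_1=\alpha_2=\sigma<1/2$ and $r,\mu\to\sigma/(1-\sigma)$. Thus the bounds of Braess and Notay are both sharp, on the same hierarchies.

We now turn to the two thresholds.

**THEOREM 3.3.** *For every $L\ge1$ there are two hierarchies of M-matrices, with one undamped Jacobi step as smoother, such that*

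- (i) *in the first, $\mu<3/4$ but $\rho(U_L)^2>1-9/(2L)$;*
- (ii) *in the second, $r<1/2$ and $U_\ell^2=0$ for all $\ell$, but $\mu_L>1-2/L$.*

*Proof.* If $u_0=1$ and $u_\ell=u_{\ell-1}-cu_{\ell-1}^2$ with $0<c<1$, then $1/u_\ell\ge1/u_{\ell-1}+c$. Hence $u_L<1/(cL)$.

For (i), use type (II) with $\alpha_1=1/3$ and $\alpha_2=2/3$. Then $\xi_\ell<1/2$, so $\mu_\ell<3/4$. The sequence $u_\ell=1-t_\ell$ satisfies the above recursion with $c=2/9$.

For (ii), use type (III) with $\alpha_1=\alpha_2=1/2$. Then $\mu_\ell=\xi_\ell$, and $u_\ell=1-\xi_\ell$ satisfies the recursion with $c=1/2$.

Now apply (3.2) with $\theta$ close to 1, which preserves the strict inequalities. In case (ii), induction on $\ell$ shows that $U_\ell$ is simply multiplied by $\theta$. So $U_\ell^2=0$ still holds, and $r=\theta^2/2$. $\square$

In case (i), the deterioration concerns the asymptotic convergence factor and not only the norm. In case (ii), two one-sided cycles solve the system exactly, while the symmetric cycle becomes arbitrarily slow.

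**Comparison with the non-Galerkin case.** The theorem of [10] does not need Galerkin matrices, but (1.4) does. Take

$$A_0=1,\qquad A_1=A_2=p_2=I_{2\times2},\qquad p_1=(\sqrt{1-\varepsilon},\,-K)^T,$$

with $0<\varepsilon<1$. Let $S_1$ and $S_2$ be the orthogonal projectors onto the spans of $(1,0)^T$ and $(1,1)^T$. Then (1.1), (1.2) give

$$\mu_1=\varepsilon,\qquad\mu_2=\varepsilon^2/2,\qquad\rho(U_2)=\varepsilon\big(\varepsilon+K\sqrt{1-\varepsilon}\big)/2 .$$

For large $K$ the one-sided cycle diverges, however small $\varepsilon$ is. This persists when the projectors are multiplied by $\theta$ close to 1.

## 4. Sectorial smoothers.

We now complexify the spaces, with inner products linear in the first argument. Let $q_\ell(x)=\|x\|^2-\|S_\ell x\|^2$ be the energy removed by smoothing. The *sector condition* with constant $s\ge1$ is that, for $1\le\ell\le L$ and all complex $x$,

$$\|(I-S_\ell)x\|^2\le s\,q_\ell(x),\qquad|\operatorname{Im}\langle S_\ell x,x\rangle|\le s\,q_\ell(x). \tag{4.1}$$

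It does not involve the prolongations, and it is easily checked in the usual cases.

- *Symmetric smoothers.* If $S_\ell$ is self-adjoint with eigenvalues in $[-\delta,1)$, where $0\le\delta<1$, then $s=(1+\delta)/(1-\delta)$ works. In particular, $s=1$ works for symmetric $R_\ell$ if $\rho(R_\ell A_\ell)\le1$ or if $\nu_\ell$ is even.
- *Gauss–Seidel.* For $S=I-M^{-1}A$ and $v=(I-S)x$, one has $q(x)=v^H(M+M^T-A)v$. The left sides of (4.1) are $v^HAv$ and $|\operatorname{Im}v^HMv|$. If $M$ is the lower triangular part of $A$, both are at most $|v|^T|A||v|$, and $M+M^T-A=\operatorname{diag}(A)$. So $s=\rho(\operatorname{diag}(A)^{-1}|A|)$ works. This is at most the largest number of nonzeros in a row, and at most 2 for diagonally dominant $A$.
- *Repeated steps.* If one step satisfies (4.1) with constant $s$, then $\nu$ steps satisfy it with constant $\nu s$. Indeed, the successive corrections $d_j$ satisfy $\sum\|d_j\|^2\le sq(x)$. The left sides of (4.1) are at most $\|\sum d_j\|^2$ and $sq(x)+\sum_{i<j}\|d_i\|\|d_j\|$.

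Extend $S_\ell,X_\ell,U_\ell$ to $H_L$ by the identity on $H_\ell^\perp$. Then (4.1) still holds, $X_0=U_0$ is an orthogonal projector, and

$$X_\ell=S_\ell^*X_{\ell-1}^2S_\ell,\qquad U_\ell=U_{\ell-1}^2S_\ell .$$

We use four Hermitian forms, of which the first three are nonnegative:

$$D_\ell(x)=\|x\|^2-\|U_\ell x\|^2,\qquad E_\ell(x)=\langle(I-X_\ell)x,x\rangle,$$

$$G_\ell(x)=\|(I-U_\ell)x\|^2,\qquad J_\ell(x)=\operatorname{Im}\langle U_\ell x,x\rangle .$$

On level 0, $D_0=E_0=G_0$ and $J_0=0$. The minima of $D_\ell$ and $E_\ell$ over real unit vectors of $H_\ell$ are $1-r_\ell$ and $1-\mu_\ell$.

Fix $\ell\ge1$. In what follows, $U,X,D,E,G,J$ without an index refer to level $\ell-1$, while $S=S_\ell$ and $q=q_\ell$. For an error $x$, the two recursive calls receive the errors $Sx$ and $USx$. We work with their half sum and half difference:

$$y=\tfrac12(I+U)Sx,\qquad z=\tfrac12(I-U)Sx .$$

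We also set

$$d=(I-S)x,\qquad g=(I-U)y=(I+U)z,\qquad h=(I-U)z .$$

Thus $x=d+y+z$, $2z=g+h$, $G(y)=\|g\|^2$ and $G(z)=\|h\|^2$. Since $D_\ell(x)=q(x)+D(y+z)+D(y-z)$, we have

$$D_\ell(x)=q(x)+2D(y)+2D(z),\qquad (I-U_\ell)x=d+2g. \tag{4.2}$$

Expanding $J_\ell(x)=-\operatorname{Im}\langle d+2g,x\rangle$ gives

$$J_\ell(x)=\operatorname{Im}\langle Sx,x\rangle+2J(y)-2J(z)-2\operatorname{Im}\langle g,d\rangle. \tag{4.3}$$

Expanding $\langle z+Uz,z-Uz\rangle$ gives

$$\langle g,h\rangle=D(z)+2iJ(z),\qquad\text{so}\qquad 2|J(z)|\le\|g\|\,\|h\|. \tag{4.4}$$

Let $m=\operatorname{Re}(\langle y,z\rangle-\langle Uy,Uz\rangle)$. Since $D\ge0$, we have $2|m|\le D(y)+D(z)$. For real $\tau$,

$$G(y+i\tau z)=\|g\|^2+\tau^2\|h\|^2+4\tau J(z), \tag{4.5}$$

$$J(y+i\tau z)=J(y)+\tau^2J(z)+\tau(\|g\|^2-m). \tag{4.6}$$

Here (4.5) follows from (4.4). For (4.6), expand $-\operatorname{Im}\langle g+i\tau h,\,y+i\tau z\rangle$. The coefficient of $\tau$ is $\operatorname{Re}(\langle g,z\rangle-\langle h,y\rangle)$. This equals $\|g\|^2-m$, because $m=\operatorname{Re}(\langle g,z\rangle+\langle y,h\rangle-\langle g,h\rangle)$ and $2z=g+h$.

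The main step is to show that a one-sided cycle cannot move an error far without reducing its energy. This is inequality (a) below. The other two are needed to close the induction.

**LEMMA 4.1.** *If (4.1) holds, then for $0\le\ell\le L$ and all complex vectors,*

$$\text{(a)}\ \ G_\ell\le84s\,D_\ell,\qquad\text{(b)}\ \ |J_\ell|\le41s\,D_\ell,\qquad\text{(c)}\ \ 4J_\ell-G_\ell\le96s\,D_\ell .$$

*Proof.* The case $\ell=0$ is clear. Assume all three inequalities on level $\ell-1$. In particular, $\|h\|^2\le84sD(z)$. Recall also that $\|d\|^2\le sq(x)$.

(a) Since $U_\ell$ is real, $G_\ell(x)$ and $D_\ell(x)$ are the sums of their values at the real and imaginary parts of $x$. So we may take $x$ real. Then $J(y)=J(z)=0$, and (4.6) with $\tau=1$, together with (b), gives

$$\|g\|^2=J(y+iz)+m\le(41s+\tfrac12)\big(D(y)+D(z)\big).$$

Thus $\|2g\|^2\le(82s+1)(2D(y)+2D(z))$. By (4.2) and the Cauchy–Schwarz inequality,

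$$G_\ell(x)\le(\|d\|+\|2g\|)^2\le(83s+1)D_\ell(x)\le84sD_\ell(x).$$

(b) Let $w=y+\frac i2z$. By (4.5) and (4.6), inequality (c) at $w$ reads

$$4J(y)-J(z)+\|g\|^2-\tfrac14\|h\|^2-2m\le96sD(w).$$

Combining this with (4.3) and (4.1),

$$2J_\ell(x)\le2sq(x)+96sD(w)+2m-3J(z)-\|g\|^2+\tfrac14\|h\|^2+4\|g\|\|d\| .$$

We have $-3J(z)\le\frac34(\|g\|^2+\|h\|^2)$ by (4.4), and $4\|g\|\|d\|\le\frac14\|g\|^2+16\|d\|^2$. The terms in $\|g\|^2$ cancel, and we obtain

$$2J_\ell(x)\le18sq(x)+96s\big(D(w)+D(z)\big)+D(y)+D(z).$$

Since $D^{1/2}$ is a seminorm, $D(w)\le\frac53D(y)+\frac58D(z)$. Hence $D(w)+D(z)\le\frac53(D(y)+D(z))$, and

$$2J_\ell(x)\le18sq(x)+161s\big(D(y)+D(z)\big)\le82sD_\ell(x).$$

Replacing $x$ by its complex conjugate changes the sign of $J_\ell(x)$ and preserves $D_\ell(x)$. This proves (b).

(c) By (4.2) and (4.3),

$$4J_\ell(x)-G_\ell(x)=4\operatorname{Im}\langle Sx,x\rangle+8J(y)-8J(z)-8\operatorname{Im}\langle g,d\rangle-4\operatorname{Re}\langle g,d\rangle-4\|g\|^2-\|d\|^2 .$$

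The induction hypothesis and (4.4) give

$$8J(y)\le2\|g\|^2+192sD(y),$$

$$-8J(z)\le4\|g\|\|h\|\le\tfrac74\|g\|^2+\tfrac{16}7\|h\|^2\le\tfrac74\|g\|^2+192sD(z).$$

Furthermore,

$$-8\operatorname{Im}\langle g,d\rangle-4\operatorname{Re}\langle g,d\rangle\le9\|g\|\|d\|\le\tfrac14\|g\|^2+81\|d\|^2 .$$

Again the terms in $\|g\|^2$ cancel, leaving

$$4J_\ell(x)-G_\ell(x)\le84sq(x)+192s\big(D(y)+D(z)\big)\le96sD_\ell(x).\qquad\square$$

**THEOREM 4.2.** *If a hierarchy satisfies (4.1), then (1.5) holds on every level. Hence, on any family of hierarchies satisfying (4.1) with a common constant, the one-sided W-cycle converges uniformly in the energy norm if and only if the symmetric W-cycle does.*

*Proof.* All vectors are real unless stated otherwise. The identity $\|d+2g\|^2+3\|d\|^2-3\|g\|^2=\|2d+g\|^2$ gives

$$3\|g\|^2\le G_\ell(x)+3sq(x). \tag{4.7}$$

*Left inequality.* We show by induction that

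$$E_\ell\le43sD_\ell+G_\ell. \tag{4.8}$$

This is clear for $\ell=0$. For $\ell\ge1$, let $x'=Sx=y+z$, so that $E_\ell(x)=q(x)+\langle(I-X^2)x',x'\rangle$. Direct expansion shows that

$$2E(y)+4\|z\|^2-\langle(I-X^2)x',x'\rangle=\|(I-X)x'-2z\|^2+2E(z)\ge0 .$$

By (4.4) and Lemma 4.1(a),

$$4\|z\|^2=\|g\|^2+\|h\|^2+2D(z)\le\|g\|^2+86sD(z).$$

Applying the induction hypothesis to $y$, and then (4.7), we get

$$E_\ell(x)\le q(x)+86s\big(D(y)+D(z)\big)+3\|g\|^2\le43sD_\ell(x)+G_\ell(x).$$

This proves (4.8). With Lemma 4.1(a) it gives $E_\ell\le127sD_\ell$.

*Right inequality.* We show by induction that, for all $x$ and $u$,

$$\langle(I-U_\ell)x,u\rangle\le4sD_\ell(x)+G_\ell(x)+3sE_\ell(u). \tag{4.9}$$

This holds for $\ell=0$ because $I-U_0$ is an orthogonal projector. For $\ell\ge1$, let $u'=Su$ and $v=\frac12(I+X)u'$. By (4.2),

$$\langle(I-U_\ell)x,u\rangle=\langle d,u\rangle+2\langle g,v\rangle+2\langle g,u-v\rangle .$$

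We bound the three terms in turn. Since $\langle(I-S)x,x\rangle=\frac12(q(x)+\|d\|^2)$ lies in $[0,sq(x)]$ for every $x$, the self-adjoint part of $I-S$ contributes at most $\frac s2(q(x)+q(u))$ to $\langle d,u\rangle$. The second inequality in (4.1), applied to $x+iu$, gives the same bound for the skew-adjoint part. Therefore

$$\langle d,u\rangle\le sq(x)+sq(u).$$

The induction hypothesis for the pair $y,v$ gives

$$2\langle g,v\rangle\le8sD(y)+2\|g\|^2+6sE(v).$$

Finally, by (4.1),

$$2\langle g,u-v\rangle\le\|g\|^2+\|u-v\|^2\le\|g\|^2+2sq(u)+2\|u'-v\|^2 .$$

By (4.7), the terms that depend on $x$ add up to at most $4sD_\ell(x)+G_\ell(x)$. Those that depend on $u$ add up to at most $3s\big(q(u)+2E(v)+2\|u'-v\|^2\big)$. The spectrum of $X$ lies in $[0,1]$, and on this interval

$$\tfrac12(1-t)(1+t)^2+\tfrac12(1-t)^2=1-t^2-\tfrac12t(1-t)^2\le1-t^2 .$$

Hence $2E(v)+2\|u'-v\|^2\le\langle(I-X^2)u',u'\rangle=E_\ell(u)-q(u)$, and (4.9) follows.

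Now take $u=16s\,x$ in (4.9). Since $2\langle(I-U_\ell)x,x\rangle=D_\ell(x)+G_\ell(x)$, we obtain

$$8s(D_\ell+G_\ell)\le4sD_\ell+G_\ell+768s^3E_\ell ,$$

and so $D_\ell\le192s^2E_\ell$. Minimizing over unit vectors of $H_\ell$ gives both inequalities in (1.5). $\square$

The next example shows that the factor two may be far off even for the best-behaved smoothers.

**PROPOSITION 4.3.** *There are hierarchies with self-adjoint $S_\ell\ge0$, and hence with $s=1$, for which $\mu_L$ is arbitrarily close to $1$ and $(1-r_L)/(1-\mu_L)$ is arbitrarily close to $4+2\sqrt2$.*

*Proof.* It suffices to give weak hierarchies. Let $\omega_\ell=2^{\ell/2}-1$ and $u_\ell=(\cos\varepsilon\omega_\ell,\sin\varepsilon\omega_\ell)^T$. Take $H_0=u_0^\perp$, and for $\ell\ge1$ take $H_\ell=\mathbb R^2$ and $S_\ell=u_\ell u_\ell^*$. The extended operators are $X_\ell=b_\ell u_\ell u_\ell^*$ and $U_\ell=a_\ell u_0u_\ell^*$, where $a_0=b_0=1$ and

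$$b_\ell=b_{\ell-1}^2\langle u_\ell,u_{\ell-1}\rangle^2,\qquad a_\ell=a_{\ell-1}^2\langle u_\ell,u_{\ell-1}\rangle\langle u_{\ell-1},u_0\rangle .$$

For fixed $L$ and $\varepsilon\to0$, we have $\mu_L=b_L\to1$ and

$$\frac{1-r_L}{1-\mu_L}=\frac{1-a_L^2}{1-b_L}\;\to\;1+\frac{\sum_{\ell=1}^L2^{-\ell}\omega_{\ell-1}^2}{\sum_{\ell=1}^L2^{-\ell}(\omega_\ell-\omega_{\ell-1})^2}.$$

The terms of the upper sum tend to $1/2$, and those of the lower sum all equal $(\sqrt2-1)^2/2$. As $L\to\infty$, the right side therefore tends to $1+(\sqrt2+1)^2=4+2\sqrt2$. $\square$

In these examples, $\log\|U_L\|/\log\rho(X_L)$ approaches $2+\sqrt2\approx3.41$. The one-sided cycle is thus more than three times as fast as the symmetric one, with half the smoothing work. For the two-grid method and the V-cycle, the same ratio is always $1/2$.

**Comparison with results on products of projections.** The first inequality in (4.1) goes back to Halperin [5], who used its stability under products. The numerical range of a product of orthogonal projections is also known to lie in a sector with vertex 1; see [4] and [1]. The constants in these general results depend on the number of factors, and $U_L$ has about $2^L$ factors. Lemma 4.1 shows that for the order in which the W-cycle visits the levels, the constants do not grow at all. This is why (1.5) is independent of the number of levels. By Theorem 3.3, neither side of (1.5) can be made independent of $s$.
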